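# Second-Order Bounds for Offline Contextual Bandits: A Short Proof by Shifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Ryu, Kwon, Koppe, and Jun (2025), which gives a variance-adaptive rate for betting-based lower confidence bounds and hence a regret bound for off-policy selection. First, we give a short proof built on one substitution, Markov's inequality, and one algebraic identity. It yields their variance bound with smaller constants, and their smoothed-variance oracle bound with no condition on the sample size. Second, we show that the one remaining inequality in their statement is false as printed. The same proof gives a corrected version, with an additive term whose coefficient cannot be reduced.

## 1. Introduction

In an offline contextual bandit, a learner must choose a policy from a log that another policy produced. The pessimism principle (Swaminathan and Joachims, 2015) chooses the candidate whose value has the largest lower confidence bound (LCB). The regret is then at most the gap between the best policy's value and its LCB. Importance-weighted rewards are nonnegative but may be unbounded, so this gap must be controlled without an upper bound on the data.

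Ryu et al. (2025) do this for two LCBs derived from betting, $\hat\mu_{\mathsf{UP}}$ and $\hat\mu_{\mathsf{pCRP}^\star}$. Take $n$ i.i.d. nonnegative observations with mean $\mu$ and variance $\sigma^2$, and put
$$
C_n\triangleq\sqrt{\pi(n+1)},\qquad \varepsilon\triangleq\frac1n\ln\frac{C_n}{\delta^2},\qquad b_n\triangleq\sqrt{\frac{\mu^2\varepsilon}{2\sigma^2}} .
$$
Their main theorem (Theorem 3.2 there) states that, with probability at least $1-2\delta$,
$$
0\le\mu-\hat\mu_{\mathsf{UP}}\le\mu-\hat\mu_{\mathsf{pCRP}^\star}\le\sqrt{48\sigma^2\varepsilon}\vee12\mu\varepsilon. \tag{R1}
$$
Under the burn-in condition
$$
108\,\bigl(1\vee36\mu^2/\sigma^2\bigr)\,\varepsilon\le1, \tag{1.1}
$$
it further states that
$$
\mu-\hat\mu_{\mathsf{pCRP}^\star}\ \overset{\text{(R2)}}{\le}\ \inf_{b\in(0,3/4]}\Bigl\{\frac b\mu\mathbb W_b+\frac\mu b\varepsilon\Bigr\}\ \overset{\text{(R3)}}{\le}\ 2\sqrt{\mathbb W_{b_n}\varepsilon},
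$$
where $\mathbb W_b$ is the smoothed variance defined in Section 3.1.2. Their selection guarantee follows by a union bound. Their result on off-policy learning is independent of this theorem and is not treated here.

The original proof consists of two arguments and seven lemmas. The argument for (R1) splits on the sample size, guesses the gap, tunes a bet to that guess, and reaches a contradiction in two cases. The second argument uses (R1) to localize the LCB, absorbs an error term, and locates the crossing point of two curves. This work arises because the candidate mean $\nu$ appears inside the random product that must concentrate.

**Contributions.** First, we remove $\nu$ from that product. Betting the fraction $b=\nu/(\nu+s)$ gives
$$
1-b+b\,\frac{Y_t}{\nu}=\frac{Y_t+s}{\nu+s}.
$$
A single lower bound on $\prod_t(Y_t+s)$ therefore handles every $\nu$ at once. This proves (R2) directly, and (R1) follows by choosing $s$.

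Second, we show that (R3) cannot be proved. The resulting bound on the gap is false, even with any larger constant in place of $2$. The table summarizes the outcome.

| Original claim | This paper |
|---|---|
| (R1) | Proved, with $16$ and $2$ in place of $48$ and $12$ |
| (R2) | Proved for every $n$, with the infimum over all $b\in(0,1)$ |
| (R3) | Disproved, and replaced by the bound $2\sqrt{\mathbb W_{b_n}\varepsilon}+\mu\varepsilon$ on the gap |

Shifted products and the Markov step are both known. Appendix A credits them and discusses related work. The complete proof is in Appendix B.1.

**Notation.** We write $a\vee b\triangleq\max\{a,b\}$, which is how the proofs of Ryu et al. use the symbol. We also correct two misprints there: the normalization of the Beta density, and the level $\delta/|\Pi|$ in the selection theorem.

## 2. Problem Setting

The log consists of $n$ i.i.d. triples $(x_t,a_t,r_t)$. Here $x_t$ is a context, $a_t\sim\pi_{\mathsf{ref}}(\cdot|x_t)$ is an action, and $r_t\in[0,1]$ is a reward. Let $\Pi$ be a finite set of policies, each absolutely continuous with respect to $\pi_{\mathsf{ref}}$. For $\pi\in\Pi$, the importance-weighted rewards
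$$
\tilde r_t^\pi\triangleq\frac{\pi(a_t|x_t)}{\pi_{\mathsf{ref}}(a_t|x_t)}\,r_t
$$
are i.i.d. and nonnegative, and their mean is the value $\mu(\pi)$. The regret of a selected policy $\hat\pi$ against a comparator $\pi^*$ is $\mu(\pi^*)-\mu(\hat\pi)$.

## 3. Off-Policy Selection

We first state the guarantee for a single sequence and then apply it to each policy.

### 3.1 Betting-Based Lower Confidence Bounds for Nonnegative Random Variables

Fix $\delta\in(0,1)$. Let $Y,Y_1,Y_2,\ldots$ be i.i.d. and nonnegative, with mean $\mu\in(0,\infty)$ and variance $\sigma^2$.

#### 3.1.1 LCBs Induced by Portfolios

For a candidate mean $\nu>0$, the constantly rebalanced portfolio (CRP) with fraction $b$ has wealth
$$
\mathsf W^{b}(\nu)\triangleq\prod_{t=1}^n\Bigl(1-b+b\frac{Y_t}\nu\Bigr).
$$
The universal portfolio (UP) of Cover (1991) and the penalized best CRP have wealths
$$
\mathsf W^{\mathsf{UP}}(\nu)\triangleq\int_0^1\frac{\mathsf W^b(\nu)}{\pi\sqrt{b(1-b)}}\,db,\qquad
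\mathsf W^{\mathsf{pCRP}^\star}(\nu)\triangleq\frac1{C_n}\sup_{b\in(0,1)}\mathsf W^b(\nu).
$$
The two LCBs are
$$
\hat\mu_{\mathsf{UP}}\triangleq\inf\{\nu>0:\mathsf W^{\mathsf{UP}}(\nu)\le1/\delta\},\qquad
\hat\mu_{\mathsf{pCRP}^\star}\triangleq\inf\{\nu>0:\mathsf W^{\mathsf{pCRP}^\star}(\nu)\le1/\delta\}.
$$
The classical regret bound of Cover and Ordentlich (1996) says that, for all nonnegative data and all $\nu>0$,
$$
\mathsf W^{\mathsf{UP}}(\nu)\ge\mathsf W^{\mathsf{pCRP}^\star}(\nu). \tag{3.1}
$$
The original proof also cites this fact. We need it only to order the two LCBs, and we include its proof in Appendix B.5.

#### 3.1.2 Finite-Sample Guarantees

For $b\in(0,1)$, define the smoothed variance and the associated oracle bound by
$$
\mathbb W_b\triangleq\mathbb E\Bigl[\frac{(Y-\mu)^2}{1+b(Y-\mu)/\mu}\Bigr],\qquad
B\triangleq\inf_{b\in(0,1)}\Bigl\{\frac b\mu\mathbb W_b+\frac\mu b\varepsilon\Bigr\}.
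$$

**Theorem 3.1 (Convergence rate).** *For every $n\ge1$, with probability at least $1-2\delta$,*
$$
0\le\mu-\hat\mu_{\mathsf{UP}}\le\mu-\hat\mu_{\mathsf{pCRP}^\star}\le B. \tag{3.2}
$$
*If $\sigma^2<\infty$, then*
$$
B\le2\sqrt{\sigma^2\varepsilon}+\mu\varepsilon\le\sqrt{16\sigma^2\varepsilon}\vee2\mu\varepsilon. \tag{3.3}
$$
*If in addition $\sigma>0$ and $b_n<1$, as (1.1) ensures, then*
$$
B\le2\sqrt{\mathbb W_{b_n}\varepsilon}+\mu\varepsilon. \tag{3.4}
$$

Claim (R2) follows from (3.2), since restricting $b$ can only increase the infimum. Claim (R1) follows from (3.2) and (3.3). The right side of (3.4) exceeds that of (R3) by $\mu\varepsilon$, and this term is necessary.

**Proposition 3.2 (Necessity of the additive term).** *Fix $\delta\in(0,\frac12)$, $K\ge0$, and $c\in[0,1)$. For all sufficiently large $n$, there is a two-point distribution with $\mu=\sigma^2=1$ for which (1.1) holds and, with probability greater than $2\delta$,*
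$$
\mu-\hat\mu_{\mathsf{pCRP}^\star}>K\sqrt{\mathbb W_{b_n}\varepsilon}+c\,\mu\varepsilon .
$$

Taking $K=2$ and $c=0$ contradicts the printed claim. That claim does nearly hold under a stronger burn-in condition. If (1.1) also holds with $\mathbb W_{b_n}$ in place of $\sigma^2$, then $\mu\varepsilon\le\sqrt{\mathbb W_{b_n}\varepsilon/3888}$, and (3.4) gives $B\le2.02\sqrt{\mathbb W_{b_n}\varepsilon}$.

**On the original argument.** The derivation of (R3) in Appendix B.3.2 of Ryu et al. uses $\mathbb E[Y\mathbf 1\{Y\ge3\mu\}]\ge3\mu$, whereas the left side is at most $\mu$. Their derivation of (R2) applies a fixed-$\nu$ tail bound at a data-dependent $\nu$, and it ends with an extra factor $4$ on the first term. Theorem 3.1 shows that (R2) is nevertheless correct with its stated constants.

**On time-uniformity.** Like the original theorem, Theorem 3.1 fixes $n$. A union bound gives (R1) for all $n$ simultaneously, with the printed constants; see Appendix B.4.

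### 3.2 Off-Policy Selection with PUB

The PUB rule of Ryu et al. computes one of the two LCBs from $\tilde r_1^\pi,\ldots,\tilde r_n^\pi$ at level $\delta'\triangleq\delta/|\Pi|$. It returns a policy $\hat\pi$ that maximizes this LCB. Let $B(\pi)$ denote $B$ for $Y=\tilde r_1^\pi$, with $\delta'$ in place of $\delta$.

**Theorem 3.3 (Selection).** *With probability at least $1-2\delta$, for both versions of PUB and every $\pi^*\in\Pi$ with $\mu(\pi^*)>0$,*
$$
\mu(\pi^*)-\mu(\hat\pi)\le B(\pi^*).
$$
*Hence the regret also satisfies the bounds (3.3) and (3.4), under their respective conditions, for $Y=\tilde r_1^{\pi^*}$ at level $\delta'$.*

The regret is nonnegative when $\pi^*$ is optimal, and it is nonpositive when $\mu(\pi^*)=0$. The additive term cannot be dropped here either, as an example in Appendix B.3 shows.

## 4. Conclusion

Indexing bets by a shift of the data separates the candidate mean from the randomness. The smoothed variance then appears exactly, through the expected reciprocal of a shifted observation, and the variance bound is a relaxation of the oracle bound. It would be interesting to find a similar separation for bets that also use control variates.

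## Appendix A. Related Work

We group earlier results by the kind of guarantee they give.

**Validity and Duality.** Product tests for nonnegative means go back at least to Kaplan (1987). Waudby-Smith et al. (2022) develop them for off-policy inference. The best CRP wealth has a dual description through a Kullback–Leibler (KL) projection (Honda and Takemura, 2010). Shifted geometric means appear in the dual formula for the KL-robust predictor of Van Parys et al. (2021). Step 1 below is an elementary, one-directional form of these facts, and we claim no novelty for it.

**Rates for Bounded Data or in the Limit.** Orabona and Jun (2024) and Shekhar and Ramdas (2023) bound the widths of betting intervals for bounded data. Ming et al. (2026) show that the best CRP needs no penalty at a fixed sample size, and they find its limiting width for bounded data. Van Parys and Zwart (2025) give large-deviation rates for the conservatism of the KL-robust estimator on nonnegative data.

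**Finite-Sample Rates for Unbounded Data.** Apart from Ryu et al. (2025), the closest work is Sakhi et al. (2024). Written for rewards, their logarithmic-smoothing LCB with parameter $1/s$ is $\delta^{1/n}\prod_t(Y_t+s)^{1/n}-s$. Step 1 thus says that $\hat\mu_{\mathsf{pCRP}^\star}$ dominates all of these bounds at level $\delta/C_n$. Their rate concerns the logarithm of the product and involves an uncentered second moment.

Step 2, Markov's inequality for a product of reciprocals, is taken from the technical lemmas of Ryu et al. Our contribution is to apply it to a product free of $\nu$ and to center only afterwards. We know of no proof of the theorem besides the original one.

## Appendix B. Deferred Proofs and Discussions

### B.1 Proof of Theorem 3.1 (Convergence Rate)

Each $\mathsf W^b(\mu)$ has mean one, and hence so does $\mathsf W^{\mathsf{UP}}(\mu)$. By Markov's inequality, with probability at least $1-\delta$ we have $\mathsf W^{\mathsf{UP}}(\mu)\le1/\delta$, and so $\hat\mu_{\mathsf{UP}}\le\mu$. By (3.1), $\hat\mu_{\mathsf{pCRP}^\star}\le\hat\mu_{\mathsf{UP}}$ always. To prove (3.2), it remains to show that $\hat\mu\triangleq\hat\mu_{\mathsf{pCRP}^\star}$ satisfies $\mathbb P(\mu-\hat\mu\le B)\ge1-\delta$.

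Fix $s>0$, and put
$$
m\triangleq\mathbb E\Bigl[\frac1{Y+s}\Bigr],\qquad D(s)\triangleq\mathbb E\Bigl[\frac{(Y-\mu)^2}{Y+s}\Bigr].
$$

**Step 1: Substitution.** For $b=\nu/(\nu+s)$ we have $\mathsf W^b(\nu)=\prod_t(Y_t+s)/(\nu+s)^n$. This is at most $C_n/\delta$ whenever $\mathsf W^{\mathsf{pCRP}^\star}(\nu)\le1/\delta$. Taking the infimum over such $\nu$ gives, for every sample,
$$
\prod_{t=1}^n(Y_t+s)\le\frac{C_n}\delta(\hat\mu+s)^n. \tag{B.1}
$$

**Step 2: Markov's inequality.** The product $\prod_t(Y_t+s)^{-1}$ has mean $m^n$. So, with probability at least $1-\delta$, the left side of (B.1) is at least $\delta m^{-n}$. On this event,
$$
\hat\mu+s\ge e^{-\varepsilon}/m. \tag{B.2}
$$

**Step 3: An identity.** Expanding $(Y-\mu)^2=\bigl((Y+s)-(\mu+s)\bigr)^2$ gives $D(s)=(\mu+s)^2m-(\mu+s)$. Substitute this into (B.2), and use $e^{-\varepsilon}/(1+x)\ge e^{-\varepsilon-x}\ge1-\varepsilon-x$ for $x\ge0$:
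$$
\hat\mu+s\ge\frac{(\mu+s)\,e^{-\varepsilon}}{1+D(s)/(\mu+s)}\ge(\mu+s)(1-\varepsilon)-D(s).
$$
Thus, with probability at least $1-\delta$,
$$
\mu-\hat\mu\le D(s)+(\mu+s)\varepsilon. \tag{B.3}
$$

**The oracle bound.** The map $s\mapsto b=\mu/(\mu+s)$ takes $(0,\infty)$ onto $(0,1)$. Under it, $\mu/b=\mu+s$ and $\mathbb W_b=(\mu+s)D(s)$. Therefore
$$
B=\inf_{s>0}\{D(s)+(\mu+s)\varepsilon\}.
$$
The right side of (B.3) is deterministic, so $\mathbb P(\mu-\hat\mu\le x)\ge1-\delta$ for every $x>B$. Distribution functions are right-continuous, so the same holds at $x=B$. This proves (3.2).

**The closed forms.** If $\sigma=0$, then $B=\mu\varepsilon$ and we are done. Otherwise put
$$
s_0\triangleq\frac\mu{b_n}=\sqrt{\frac{2\sigma^2}\varepsilon},\qquad v\triangleq\mathbb E\Bigl[\frac{(Y-\mu)^2}{1+Y/s_0}\Bigr]\in(0,\sigma^2].
$$
Choose $s=\sqrt{v/\varepsilon}\le s_0$. Then $Y+s\ge s(1+Y/s_0)$, so $D(s)\le v/s$ and
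$$
B\le\frac vs+s\varepsilon+\mu\varepsilon=2\sqrt{v\varepsilon}+\mu\varepsilon .
$$
Now (3.3) follows from $v\le\sigma^2$ and $x+y\le2x\vee2y$. The denominator in $\mathbb W_{b_n}$ is $1-b_n+Y/s_0$, so $v\le\mathbb W_{b_n}$, which gives (3.4). ∎

### B.2 Proof of Proposition 3.2 (Necessity of the Additive Term)

Let $\nu_n\triangleq(\delta/C_n)^{1/n}<1$. As $n\to\infty$, both $1-\nu_n$ and $\varepsilon$ are asymptotic to $(\ln n)/(2n)$. Fix any $n$ large enough that $\varepsilon\le1/3888$ and $1-\nu_n>c\varepsilon$. For $\eta\in(0,1)$, let
$$
Y=\begin{cases}1-\eta&\text{with probability }1/(1+\eta^2),\\ 1+1/\eta&\text{with probability }\eta^2/(1+\eta^2).\end{cases}
$$
Then $\mu=\sigma^2=1$, so (1.1) holds and $b_n=\sqrt{\varepsilon/2}$ does not depend on $\eta$. Moreover,
$$
\mathbb W_{b_n}=\frac1{1+\eta^2}\Bigl(\frac{\eta^2}{1-b_n\eta}+\frac\eta{\eta+b_n}\Bigr)\longrightarrow0\qquad\text{as }\eta\to0 .
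$$

With probability $(1+\eta^2)^{-n}$, all observations equal $1-\eta$. On this event, every factor of $\mathsf W^b(\nu_n)$ is at most $1/\nu_n$, so $\mathsf W^{\mathsf{pCRP}^\star}(\nu_n)\le1/\delta$. Hence $\mu-\hat\mu_{\mathsf{pCRP}^\star}\ge1-\nu_n$. For small enough $\eta$, the event has probability greater than $2\delta$, and $1-\nu_n>K\sqrt{\mathbb W_{b_n}\varepsilon}+c\varepsilon$. ∎

### B.3 Proof of Theorem 3.3 (Regret of PUB)

Apply Theorem 3.1 at level $\delta'$ to each policy of positive value, and take a union bound. A policy of value zero has both LCBs equal to zero almost surely. Write $L(\pi)$ for the LCB that $\hat\pi$ maximizes. With probability at least $1-2\delta$,
$$
\mu(\hat\pi)\ge L(\hat\pi)\ge L(\pi^*)\ge\mu(\pi^*)-B(\pi^*).\qquad∎
$$

**An additive term is needed for selection.** Fix $\delta<\frac12$. Take $n$ so large that $\varepsilon<1/3888$ at level $\delta/2$, and take $p\in(0,1)$ with $p^n>2\delta$. Consider one context and four actions with rewards $1,1,1,0$. For small $\eta>0$, let $\Pi=\{\pi^*,\pi'\}$, where
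$$
\begin{aligned}
\pi_{\mathsf{ref}}&=\bigl(p(1-2\eta^2),\ (1-p)(1-2\eta^2),\ \eta^2,\ \eta^2\bigr),\\
\pi^*&=\bigl(p(1-\eta),\ (1-p)(1-\eta),\ \eta,\ 0\bigr),\\
\pi'&=(p,\ 0,\ 0,\ 1-p).
\end{aligned}
$$
Then $\mu(\pi^*)=1$ and $\mu(\pi')=p$. The variable $\tilde r_1^{\pi^*}$ takes the values $\frac{1-\eta}{1-2\eta^2}$, $\frac1\eta$, $0$ with probabilities $1-2\eta^2$, $\eta^2$, $\eta^2$. As $\eta\to0$, its variance tends to $1$, so (1.1) eventually holds, while $\mathbb W_{b_n}\to0$.

With probability tending to $p^n$, only the first action is logged. Both weighted-reward sequences are then constant, and that of $\pi'$ is larger. On a constant sequence, either LCB is a fixed positive multiple of the constant. So PUB selects $\pi'$, and its regret $1-p$ exceeds $2\sqrt{\mathbb W_{b_n}\varepsilon}$ for small $\eta$.

### B.4 Two Variants

In Appendix B.1, the threshold of Step 1 and the failure probability of Step 2 enter only through their ratio $e^{n\varepsilon}$. Either can therefore be changed.

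**All sample sizes at once.** Ville's inequality (Ville, 1939) says that a nonnegative martingale of mean one ever exceeds $1/\delta$ with probability at most $\delta$. Applied to $\mathsf W^{\mathsf{UP}}(\mu)$, it gives $\hat\mu_{\mathsf{UP}}\le\mu$ for all $n$ with probability at least $1-\delta$.

Run Step 2 with failure probability $\delta/C_n^3$. We have $\sum_{n\ge1}C_n^{-3}\le2\pi^{-3/2}<1$ and $\frac1n\ln(C_n^4/\delta^2)\le4\varepsilon$. So, with probability at least $1-2\delta$, (3.2) holds for all $n$ with $4\varepsilon$ in place of $\varepsilon$. On this event (R1) holds for all $n$, because
$$
4\sqrt{\sigma^2\varepsilon}+4\mu\varepsilon\le\Bigl(\frac1{\sqrt3}+\frac13\Bigr)\Bigl(\sqrt{48\sigma^2\varepsilon}\vee12\mu\varepsilon\Bigr)
\quad\text{and}\quad\frac1{\sqrt3}+\frac13<1 .
$$

**No penalty at a fixed sample size.** Ming et al. (2026, Theorem 3.3) prove that $\mathbb P(\sup_b\mathsf W^b(\mu)\ge1/\delta)\le\delta$. So the best-CRP LCB remains valid at a fixed $n$ when $C_n$ is replaced by $1$. For that LCB, Appendix B.1 shows that, with probability at least $1-2\delta$, the gap lies between $0$ and
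$$
2\sigma\sqrt{\frac{2\ln(1/\delta)}n}+\frac{2\mu\ln(1/\delta)}n .
$$
This removes the $\ln n$ term that Ryu et al. ask about. We use the result of Ming et al. nowhere else.

### B.5 Proof of the Portfolio Inequality (3.1)

This is the standard argument of Cover and Ordentlich (1996). The wealth $\mathsf W^b(\nu)$ is a nonnegative combination of the monomials $b^k(1-b)^l$ with $k+l=n$. It therefore suffices to compare the integral of each monomial with its maximum $k^kl^l/n^n$, where $0^0=1$. The integral is $g_kg_l/n!$, where $g_j\triangleq\Gamma(j+\frac12)/\sqrt\pi=(2j)!/(4^jj!)$.

For $j\ge1$, the ratio $j!/\bigl(\sqrt{2\pi j}\,(j/e)^j\bigr)$ lies in $[1,e^{1/(12j)}]$ (Robbins, 1955). Hence $g_j\ge\sqrt2\,e^{-1/(12j)}(j/e)^j$ for $j\ge1$, and $g_j\ge(j/e)^j$ for all $j\ge0$. By symmetry, assume $k\ge n/2$. Then
$$
\frac{g_kg_l}{n!}\ge\frac{\sqrt2\,e^{-1/(6n)}}{e^{1/(12n)}\sqrt{2\pi n}}\cdot\frac{k^kl^l}{n^n}
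=\frac1{\sqrt{\pi n\,e^{1/(2n)}}}\cdot\frac{k^kl^l}{n^n}
\ge\frac1{C_n}\cdot\frac{k^kl^l}{n^n},
$$
where the last step uses $e^{1/(2n)}\le1+1/n$. ∎
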